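# Exact Trade-offs Between Attention Order and Depth in Graph Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attention of order $s$ lets a single layer examine $s$ tokens jointly. Sanford, Hsu and Telgarsky showed that on graph inputs, depth cannot substitute for order. We determine how far order can substitute for depth in their model. On an $N$-vertex graph, $D$ layers of order $s$ can count walks of length $(s-1)D+1$ with constant embedding dimension. We prove that one more step requires size polynomial in $N$. For orders two and three it requires linear size, which is tight up to a logarithmic factor. More generally, for every rooted tree and every order, we find the exact depth at which homomorphisms from the tree can be counted with subpolynomial size. As a consequence, for every $s$ and $D$, some function computed by $D+1$ standard layers of logarithmic size requires polynomial size with $D$ layers of order $s$. The lower bounds are unconditional, and they allow unmasked attention, arbitrary MLPs, arbitrary real weights and an exact softmax.

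## 1 Introduction

A transformer can combine information from many tokens in two ways. It can stack layers of pairwise attention, or it can raise the *order* of attention, so that one layer scores $s$-tuples of tokens. A layer of order $s$ has $N^s$ scores, so it is important to know how many ordinary layers this expense can save.

Sanford, Hsu and Telgarsky (2023) introduced $s$-order self-attention together with a version for graphs. There, each token is a vertex, and the score of a tuple may depend on the edges inside it. For $s=2$ this is the edge-biased attention used in practice (Ying et al., 2021). They proved that one third-order unit detects directed triangles, while a second-order graph transformer needs $mpHD=\Omega(N/\log^2N)$. Here $m$ is the embedding dimension, $p$ the precision, $H$ the number of heads and $D$ the depth.

That bound applies only to order two. Since it concerns the product $mpHD$, it also cannot distinguish $D$ layers from $D+1$. Their one depth separation, proved for sequences, is between one layer and two.

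In this paper, we separate every pair of consecutive depths at every order in their graph model. Our tasks, counting walks and counting trees, are the basic computations of message-passing networks. For each one we identify the depth at which the required *size* $mpH$ falls from polynomial to logarithmic.

### 1.1 Our contributions

**An exact exchange rate for walks.** The task $\mathrm{Walk}_k$ asks each vertex for its number of walks of length $k$ to vertex $1$.

**Informal Theorem 1.**

1. *Order $s$ and depth $\lceil (k-1)/(s-1)\rceil$ suffice for $\mathrm{Walk}_k$, with constant embedding dimension (Theorem 1).*
2. *Any smaller depth requires size $\Omega(N^{1/(k-1)}/k^3)$, even to beat random guessing of the parities by a constant margin (Theorem 2).*
3. *For $s\in\{2,3\}$, any smaller depth requires size $\Omega(N/k^5)$. At size $O(kN\log N)$, depth $\lceil\log k\rceil$ suffices (Theorems 3 and 4).*

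For $s=2$, the construction in item 1 is plain message passing. Thus global attention does not save a single layer on this task until its size is nearly linear.

**The depth of every tree pattern.** For a rooted tree $T$, the task $\mathrm{Hom}_T$ asks each vertex $i$ to count the homomorphisms from $T$ that send the root to $i$. Divide the vertices of $T$ other than the root and the leaves into connected *pages* of at most $s-1$ vertices. Let $\mathrm{lay}_s(T)$ be the largest number of pages on a root-to-leaf path, minimized over such divisions.

**Informal Theorem 2.**

1. *For every $T$ and $s$, the least depth at which order-$s$ transformers of size $N^{o(1)}$ compute $\mathrm{Hom}_T$ is $\mathrm{lay}_s(T)$ (Theorem 5).*
2. *No constant order allows $D$ layers of size $N^{o(1)}$ to simulate $D+1$ standard layers of logarithmic size (Corollary 6).*

Together with the triangle bound above, item 2 shows that neither of the two resources can replace the other.

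### 1.2 Related work

**Lower bounds for several layers.** Sanford, Hsu and Telgarsky (2024) and Sanford et al. (2024) proved depth lower bounds conditional on a conjecture in parallel computation. Chen, Peng and Wu (2024) obtained unconditional bounds at every constant depth, using the causal mask. Yehudai et al. (2025) proved linear lower bounds on $mpH$ or $mpHD$ when the tokens are adjacency rows, and showed that linear width suffices to compute matrix powers. Ma and Sojoudi (2026) separated one layer from two on graph search. We know of no earlier unconditional separation of all consecutive depths in the model studied here.

**Higher-order attention.** Kozachinskiy et al. (2025) and Chakrabarti, Pitassi and Alman (2026) studied further higher-order mechanisms. The latter proved that a single layer of bounded order can compose only a bounded number of functions. Theorem 2 is a statement of this kind for any number of layers, with graphs in place of functions.

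**Symmetry-based limitations.** Tree homomorphism counts characterize color refinement, and hence what message passing can distinguish (Dvořák, 2010; Dell et al., 2018). Graph transformers have been compared with such isomorphism tests and with logics (Zhou et al., 2024; Ahvonen et al., 2025). Our tokens have unique identifiers, so indistinguishability arguments do not apply.

**Communication complexity.** Pointer jumping is the classical source of round hierarchies (Nisan and Wigderson, 1993), and Guruswami and Onak (2016) proved superlinear bounds for chasing sets. The players in those results hold disjoint inputs. For $s\ge4$, a single attention score can read any two edges, so the players' views must overlap.

We borrow from Viola and Wigderson (2009) the induction that duplicates one input and then fixes a message shared by the copies. Their bound is too small to use directly, because one layer communicates more than the square root of the input length. We overcome this with pointers that are long vectors over $\mathbb F_2$, measuring progress by their rank. Grids of inputs were used for simultaneous messages by Pudlák et al. (1997) and Babai et al. (2003). The entropy argument for Theorem 3 is related to the analysis of matrix chains by Langberg et al. (2019).

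### 1.3 Conclusion and future work

A layer of order $s$ can evaluate an $s$-vertex piece of a tree pattern. Our results show that arranging such pieces optimally is the best a small transformer can do.

The depth thresholds are exact, but the size exponents in Theorems 2 and 5 decay with depth, and we do not know whether they must. Our arguments also rely on the $N^2$ edge bits that attention can consult in each layer. They do not settle the $\mathrm{Match3}$ conjecture of Sanford, Hsu and Telgarsky, which concerns sequences of short tokens.

## 2 Preliminaries

A graph is a matrix $X\in\{0,1\}^{N\times N}$ with zero diagonal and rows $x_i$. It is undirected if $X=X^{\mathsf T}$. We write $\odot$ for the coordinatewise product, $\mathbb H$ for Shannon entropy, and $\log$ for $\log_2$.

We use the model of Sanford, Hsu and Telgarsky (2023, Appendix C.6), with positional encodings and rounding made explicit.

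**Definition 1.** A *cell* is a tuple $c=(i,j_1,\dots,j_{s-1})\in[N]^s$, and $X[c]$ lists the entries of $X$ between its members. An *$s$-order graph attention unit* is given by matrices $Q,K^a,V^a\in\mathbb R^{m\times m}$ for $a\in[s-1]$ and a real-valued function $\kappa$. Given a *state* $Z\in\mathbb R^{N\times m}$, it assigns to $c$ the weight and the value
$$\exp\kappa\Big(X[c],\ \big\langle (ZQ)_i,\ \textstyle\bigodot_a (ZK^a)_{j_a}\big\rangle\Big)\qquad\text{and}\qquad \textstyle\bigodot_a (ZV^a)_{j_a}.$$
Its output at token $i$ is the weighted average of the values of the cells that begin with $i$.

**Definition 2.** A *graph transformer* $f\in\mathcal{TG}^{D,H,\otimes s}_{m,p}$ computes states
$$Z^0_i=\phi_0(x_i,i),\qquad Z^\ell_i=\phi_\ell\Big(\mathrm{rd}\Big(\sum_{e=1}^H f_{\ell,e}(X,Z^{\ell-1})_i\Big)\Big)\quad(\ell\in[D]),$$
and outputs the first coordinate of each $Z^D_i$. The $f_{\ell,e}$ are $s$-order graph attention units. The MLPs $\phi_\ell$ are arbitrary maps to vectors of $m$ fixed-point numbers with $p$ bits each. The map $\mathrm{rd}$ rounds each coordinate to the nearest such number. The *size* of $f$ is $mpH$.

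We assume throughout that $p\ge\log N$. The lower bounds use only that the weight and value of a cell $c$ are determined by $c$, $Z$ and $X[c]$. They therefore hold for any other scoring rule on $s$-tuples.

## 3 Each layer extends a walk by exactly $s-1$ steps

**Definition 3.** For $k\ge2$, let $\mathrm{Walk}_k(X)_i=(X^k)_{i,1}$.

The proofs for this section appear in Appendix B.

### 3.1 Small transformers can count walks when $k\le(s-1)D+1$

**Theorem 1.** *For any $s,k\ge2$, some $f\in\mathcal{TG}^{D,H,\otimes s}_{m,p}$ with $D=\lceil (k-1)/(s-1)\rceil$, $m,H=O(1)$ and $p=O((k+s)\log N)$ computes $\mathrm{Walk}_k$.*

The input MLP supplies the first step, and each layer sums over $s-1$ more.

### 3.2 Small transformers cannot count walks when $k\ge(s-1)D+2$

**Theorem 2.** *There is a universal $c>0$ with the following property. Let $s\ge2$, $D\ge1$, $k\ge(s-1)D+2$ and $\delta\in(0,\frac12]$, and suppose that*
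$$mpH\le c\,\delta^2\,N^{1/((s-1)D+1)}/k^3 .$$
*Then there are a distribution over undirected graphs and a set of $n=\lfloor (N-1)/k\rfloor$ tokens such that any $f\in\mathcal{TG}^{D,H,\otimes s}_{m,p}$ agrees with $\mathrm{Walk}_k$ modulo $2$ on at least $(\frac12+\delta)n$ of these tokens with probability at most $2^{-\delta^2n}$.*

The hard graphs are layered, and the walk parities are obtained by applying a chain of random matrices over $\mathbb F_2$ to a vector. To analyze one attention layer, we draw $t$ copies of each of the next $s-1$ matrices and run the layer on all $t^{s-1}$ combinations.

A cell that reads all $s-1$ of these matrices reads nothing else. Every other cell contributes identically to $t$ of the runs. So the information about later matrices that the layer acquires *per run* is divided by $t$. Meanwhile the runs carry linearly independent vectors, and each needs $n$ fresh bits from the last matrix.

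### 3.3 Linear size is the threshold for orders two and three

**Theorem 3.** *Let $s\in\{2,3\}$, $D\ge1$ and $k\ge(s-1)D+2$. If $f\in\mathcal{TG}^{D,H,\otimes s}_{m,p}$ computes $\mathrm{Walk}_k$ on all graphs, then $mpH=\Omega(N/k^5)$. For $s=3$, correctness on undirected graphs suffices.*

**Theorem 4.** *For any $s,k\ge2$, some $f\in\mathcal{TG}^{D,H,\otimes s}_{m,p}$ with $D=\lceil\log k\rceil$ and $mpH=O(kN\log N)$ computes $\mathrm{Walk}_k$.*

Theorem 4 is repeated squaring, in the spirit of Yehudai et al. (2025). For fixed $k$ and $s\le3$, the two theorems determine the optimal size within a factor $O(\log N)$ at every depth with $\lceil\log k\rceil\le D<(k-1)/(s-1)$.

## 4 Higher order cannot replace depth on branching patterns

**Definition 4.** For a rooted tree $T$ and an undirected graph $X$, let $\mathrm{Hom}_T(X)_i$ be the number of edge-preserving maps from $T$ to $X$ that send the root to $i$. A vertex of $T$ is *inner* if it is neither the root nor a leaf. An *$s$-layout* partitions the inner vertices into connected *pages* of size at most $s-1$. Its *height* is the largest number of pages met by a root-to-leaf path, and $\mathrm{lay}_s(T)$ is the least height of an $s$-layout.

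The same quantity arises when storing trees in external memory (Clark and Munro, 1996). For complete trees of height $k$ it takes the following values.

| $T$ | $\mathrm{lay}_s(T)$ |
|---|---|
| path | $\lceil (k-1)/(s-1)\rceil$ |
| binary | $\lceil (k-1)/\lfloor\log s\rfloor\rceil$ |
| $(s-1)$-ary | $k-1$ |

### 4.1 The exact depth of tree counting

**Theorem 5.** *Fix a rooted tree $T$ and an order $s\ge2$. The following hold with constants depending on $T$ and $s$.*

1. *Some $f\in\mathcal{TG}^{D,H,\otimes s}_{m,p}$ with $D=\mathrm{lay}_s(T)$ and $mpH=O(\log N)$ computes $\mathrm{Hom}_T$.*
2. *If $D<\mathrm{lay}_s(T)$ and $f\in\mathcal{TG}^{D,H,\otimes s}_{m,p}$ computes $\mathrm{Hom}_T$, then $mpH=\Omega\big(N^{1/(2s^D)}\big)$.*

The proof appears in Appendix C. A greedy layout exposes nested groups of edges that nearly exhaust the capacity of a cell, and we duplicate these groups one level at a time. The new difficulty is that branches combine by coordinatewise products, so the resulting vectors are far from statistically independent. We show that many of them remain linearly independent, with a failure probability small enough to survive all the earlier conditioning.

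### 4.2 A depth hierarchy that no order collapses

**Corollary 6.** *For every $s\ge2$ and $D\ge1$, some function is computed at order $2$, depth $D+1$ and size $O(\log N)$, but requires size $N^{\Omega(1)}$ at order $s$ and depth $D$.*

*Proof.* Let $T$ be the complete $(s-1)$-ary tree of height $D+2$. Singleton pages give $\mathrm{lay}_2(T)=D+1$. No page of an $s$-layout contains a vertex together with all of its children. Hence some root-to-leaf path changes page at every step, and $\mathrm{lay}_s(T)=D+1$. Apply Theorem 5. ∎

This function is obtained by iterating $g\mapsto(Xg)^{\odot(s-1)}$ from the all-ones vector. It is a one-channel message-passing network with a polynomial activation.

## References

- V. Ahvonen, M. Funk, D. Heiman, A. Kuusisto, C. Lutz. Expressive power of graph transformers via logic. arXiv:2508.01067, 2025.
- L. Babai, A. Gál, P. Kimmel, S. Lokam. Communication complexity of simultaneous messages. *SIAM J. Comput.*, 2003.
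- S. Chakrabarti, T. Pitassi, J. Alman. Poly-attention: a general scheme for higher-order self-attention. arXiv:2602.02422, 2026.
- L. Chen, B. Peng, H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
- D. Clark, J. I. Munro. Efficient suffix trees on secondary storage. *SODA*, 1996.
- H. Dell, M. Grohe, G. Rattan. Lovász meets Weisfeiler and Leman. *ICALP*, 2018.
- R. Dudley. Central limit theorems for empirical measures. *Ann. Probab.*, 1978.
- Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory*, 2010.
- P. Erdős. On extremal problems of graphs and generalized graphs. *Israel J. Math.*, 1964.
- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- V. Guruswami, K. Onak. Superlinear lower bounds for multipass graph processing. *Algorithmica*, 2016.
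- A. Kozachinskiy et al. Strassen attention, split VC dimension and compositionality in transformers. arXiv:2501.19215, 2025.
- I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. *Comput. Complexity*, 1999.
- M. Langberg, S. Li, S. V. Mani Jayaraman, A. Rudra. Topology dependent bounds for FAQs. *PODS*, 2019.
- X. Ma, S. Sojoudi. Transformers provably learn graph search: training dynamics and the exponential power of depth. arXiv:2611.13594, 2026.
- N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.
- P. Pudlák, V. Rödl, J. Sgall. Boolean circuits, tensor ranks, and communication complexity. *SIAM J. Comput.*, 1997.
- C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of transformers. arXiv:2306.02896, 2023.
- C. Sanford, D. Hsu, M. Telgarsky. Transformers, parallel computation, and logarithmic depth. arXiv:2402.09268, 2024.
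- C. Sanford et al. Understanding transformer reasoning capabilities via graph algorithms. arXiv:2405.18512, 2024.
- E. Viola, A. Wigderson. One-way multiparty communication lower bound for pointer jumping with applications. *Combinatorica*, 2009.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.
- G. Yehudai, C. Sanford, M. Bechler-Speicher, O. Fischer, R. Gilad-Bachrach, A. Globerson. Depth-width tradeoffs for transformers on graph tasks. arXiv:2503.01805, 2025.
- C. Ying et al. Do transformers really perform badly for graph representation? *NeurIPS*, 2021.
- C. Zhou, R. Yu, Y. Wang. On the theoretical expressive power and the design space of higher-order graph transformers. arXiv:2404.03380, 2024.

## A What a single layer can and cannot do

### A.1 One layer sums over a tree with at most $s$ vertices

**Lemma 7.** *Consider a tree on $\{0,\dots,r\}$ with $1\le r\le s-1$, root $0$ and parent map $\pi$. Suppose each token $j$ stores $j$, $x_{j,1}$ and nonnegative integers $g_1(j),\dots,g_r(j)$, where $\prod_a\max_j g_a(j)\le N^k$. With $p=O((k+s)\log N)$, one layer with $O(1)$ heads and $O(1)$ extra coordinates gives each token $i$ the integer*
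$$F(i)=\sum_{j_1,\dots,j_r}\ \prod_{a=1}^r x_{j_{\pi(a)},j_a}\,g_a(j_a),\qquad j_0=i,$$
*and preserves the stored integers.*

*Proof.* Different heads write to disjoint coordinates. The first head has score $-(i-j_1)^2$, the inner product of $(i^2,i,1)$ with $(-1,2j_1,-j_1^2)$. Its value is the list of integers stored at $j_1$, and its remaining keys and values are all-ones. If $\kappa$ multiplies the score by a large enough number, each token recovers its own integers by rounding.

Put $g_a(j)=\mathbb 1\{j=1\}$ for $r<a\le s-1$, and let $\chi(c)=\prod_{a\le r}x_{j_{\pi(a)},j_a}$. The second head has $\kappa=\ln(1+\chi)$ and two value coordinates, $\prod_ag_a(j_a)$ and $\prod_a\mathbb 1\{j_a=1\}$. It outputs
$$\frac{G+F(i)}{W_i}\qquad\text{and}\qquad\frac{1+\chi(i,1,\dots,1)}{W_i},$$
where $G=\prod_a\sum_jg_a(j)$ and the total weight $W_i\le2N^{s-1}$ is an integer. The second numerator is determined by $x_{i,1}$.

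A third head with $\kappa=0$ outputs $G/N^{s-1}$. All the integers involved are at most $N^{O(k+s)}$, so the MLP recovers $W_i$, $G$ and $F(i)$ exactly. ∎

### A.2 One layer has few behaviors on a grid of inputs

**Fact 8** (Warren, 1968; Goldberg and Jerrum, 1995). *If $P\ge V$, then $P$ real polynomials of degree at most $\Delta$ in $V$ variables realize at most $(8e\Delta P/V)^V$ sign vectors in $\{-,0,+\}^P$.*

In every lower bound we may assume $N\ge32$ and $H\le N$. We set
$$C=12\,sN\cdot mpH .$$

**Lemma 9.** *Fix a layer and the state it receives, and let $h\le s$ and $t\le N^3$. Let $X^\iota(y)$, for $\iota\in[t]^h$, be graphs depending on a parameter $y$. Suppose that for each cell $c$, the list $X^\iota(y)[c]$ either does not depend on $y$ or does not depend on some coordinate of $\iota$. Then the tuple of the $t^h$ output states takes at most $2^{Ct^{h-1}}$ values as $y$ varies.*

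*Proof.* Give a cell type $0$ if its edges do not depend on $y$. Otherwise give it a type $a\in[h]$ such that its edges do not depend on $\iota_a$.

At each token, each head has $m$ numerators and one positive denominator, all of which are sums over cells. Splitting by type writes each of these sums as
$$F_0(\iota)+\sum_{a=1}^hF_a(\iota_{-a},y),$$
where $\iota_{-a}$ omits coordinate $a$. Regard the numbers $F_0(\iota)$ as constants and the numbers $F_a(\iota_{-a},y)$ as free real variables. There are $V=ht^{h-1}NH(m+1)$ variables.

A rounded coordinate is determined by comparing a sum of $H$ ratios with fewer than $2^p$ thresholds. After clearing denominators, each comparison is the sign of a polynomial of degree at most $H$. There are at most $t^hNm2^p\le t2^pV$ such polynomials. By Fact 8, the number of outcomes is at most
$$(8eHt2^p)^V\le2^{6pV}\le2^{Ct^{h-1}}.\qquad∎$$

**Remark 1.** Suppose the non-isolated vertices lie in parts indexed by the vertices of a tree, with edges only between adjacent parts. The graph is then described by one biadjacency matrix per tree edge. Choose $h=s-1$ disjoint classes of these matrices. Let $\iota_a$ select one of $t$ fixed assignments to class $a$, and let $y$ describe the matrices outside the classes.

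Lemma 9 applies to this grid. Indeed, a cell meets at most $s$ parts, and these span at most $s-1$ tree edges. So a cell that reads a matrix from every class reads no other matrix.

The input MLP sees an entire row, so it needs a separate count.

**Lemma 10.** *Let $X(u,y)$ be a graph in which each row either does not depend on $y$ or depends on at most one bit of the string $u$. For any fixed list of values of $u$, the tuple of initial states takes at most $2^{2Nmp}\le2^C$ values as $y$ varies.*

*Proof.* Tokens of the first kind have fixed states. For each other token, record its state under both values of the relevant bit. ∎

## B Supplementary results for Section 3

### B.1 Proofs of Theorems 1 and 4

*Proof of Theorem 1.* The input MLP stores $x_{i,1}=\mathrm{Walk}_1(X)_i$. Suppose the tokens store $\mathrm{Walk}_j(X)$, and let $r=\min(s-1,k-j)$. Apply Lemma 7 to the path $0,1,\dots,r$, with $g_r=\mathrm{Walk}_j(X)$ and all other $g_a=1$. This yields $\mathrm{Walk}_{j+r}(X)$ in one layer. ∎

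*Proof of Theorem 4.* Setting the extra keys and values to all-ones reduces the claim to $s=2$. We maintain that after $\ell$ layers, token $i$ stores row $i$ of $X^a$ for $a$ equal to the floor and the ceiling of $k/2^{D-\ell}$. Initially $a\in\{0,1\}$, and each later exponent is a sum $a+b$ of two exponents from the previous layer.

Use the query $(X^a)_i+\mathbf 1$, the $j$th standard basis vector as the key of token $j$, the value $(X^b)_j$, and the natural logarithm of the score as $\kappa$. The output is $((X^{a+b})_i+\mathbf 1^{\mathsf T}X^b)/W_i$, where token $i$ can compute $W_i$ from its own row. A uniform head supplies $\mathbf 1^{\mathsf T}X^b/N$, and one more head preserves stored integers as in Lemma 7. Thus $m=O(N)$, $H=O(1)$ and $p=O(k\log N)$ suffice. ∎

### B.2 Proof of Theorem 2

**The distribution.** Let $h=s-1$ and $L=hD$. Take disjoint sets $V_1,\dots,V_k$ of size $n$ that avoid vertex $1$. A vector $u_0\in\mathbb F_2^n$ describes the edges between $V_1$ and vertex $1$. A matrix $A_j\in\mathbb F_2^{n\times n}$ describes the edges between $V_{j+1}$ (rows) and $V_j$ (columns). There are no other edges.

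Draw $u_0,A_1,\dots,A_{L+1}$ independently and uniformly, and set the remaining matrices to the identity. With $u_j=A_ju_{j-1}$, the parities of $\mathrm{Walk}_k$ on $V_k$ form the vector $u_{L+1}$.

Put $t=\lfloor(n/2)^{1/(L+1)}\rfloor$ and $\theta=2^{-2\delta^2n}\ge2^{-n/2}$. Among $r\le n/2$ independent uniform vectors in $\mathbb F_2^n$, each lies in the span of its predecessors with conditional probability at most $2^{-n/2}$. Their rank therefore satisfies
$$\mathbb E\,\theta^{\mathrm{rank}}\le(\theta+2^{-n/2})^r\le(2\theta)^r.\tag{1}$$

**Runs.** A *run from layer $\ell$* consists of values for $u_0,A_1,\dots,A_{h\ell}$ and an arbitrary state $Z^\ell$. Its *pointer* is $u_{h\ell}$. Given the remaining matrices, we complete the run by applying layers $\ell+1,\dots,D$. It *succeeds* if its output agrees with $u_{L+1}$ modulo $2$ on at least $(\frac12+\delta)n$ tokens of $V_k$.

*Claim.* Consider $M\le t^{h\ell+1}$ runs from layer $\ell$ whose pointers have rank $\rho$. Complete all of them with the same random remaining matrices. Then
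$$\Pr[\text{all succeed}]\le2^{c_\ell M}\theta^\rho,\qquad c_\ell=(D-\ell)(C/t+h).$$

We use downward induction on $\ell$. For $\ell=D$ the outputs are fixed. The matrix $A_{L+1}$ maps $\rho$ linearly independent pointers to independent uniform vectors, so Hoeffding's inequality gives the bound $\theta^\rho$.

Now assume the claim for $\ell$, and take $M\le t^{h(\ell-1)+1}$ runs from layer $\ell-1$. Call the next $h$ matrices $B_1,\dots,B_h$. For $0\le a\le h$, fix $t$ values for each of $B_1,\dots,B_a$, and extend every run in all $t^a$ ways. Let $\rho_a$ be the rank of the $Mt^a$ vectors $B_a\cdots B_1u$, where $u$ ranges over the pointers. Let $P_a$ be the probability, over the matrices not yet fixed, that all the extensions succeed.

Consider first $a=h$. By Lemma 9 and Remark 1, the tuple of states after layer $\ell$ takes at most $2^{MCt^{h-1}}$ values. Each value defines $Mt^h$ runs from layer $\ell$. A union bound and the inductive hypothesis give
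$$P_h\le2^{(c_\ell+C/t)Mt^h}\theta^{\rho_h}.$$

Next suppose that $P_a\le2^{bMt^a}\theta^{\rho_a}$ for all choices of the fixed values. Draw the $t$ values of $B_a$ independently. Conditioned on the later matrices, the $t$ success events are independent and equally likely, so Jensen's inequality gives $P_{a-1}^t\le\mathbb EP_a$. Moreover, $\rho_a$ is the rank of $t\rho_{a-1}\le t^{L+1}\le n/2$ independent uniform vectors. By (1),
$$P_{a-1}\le2^{bMt^{a-1}}(2\theta)^{\rho_{a-1}}\le2^{(b+1)Mt^{a-1}}\theta^{\rho_{a-1}}.$$
After $h$ such steps we have $P_0\le2^{c_{\ell-1}M}\theta^{\rho_0}$, which proves the claim.

**Conclusion.** Let $P$ be the success probability of $f$, and draw $t$ independent values of $u_0$. Jensen's inequality, Lemma 10, the claim for $\ell=0$, and (1) give
$$P^t\le2^C\,2^{c_0t}\,(2\theta)^t,\qquad\text{so}\qquad P\le\theta\cdot2^{(D+1)C/t+L+1}.$$

If $c$ is small, the hypothesis forces $N\ge4k$. Then $n\ge N/(2k)$ and $t\ge N^{1/(L+1)}/(4\sqrt k)$. Since $s(D+1)\le4k$, we obtain
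$$(D+1)C/t+L+1\le49\,kN\,mpH/t\le\delta^2n$$
for small enough $c$. Hence $P\le2^{-\delta^2n}$. ∎

### B.3 Proof of Theorem 3

We first replace real-valued sums by short messages. The following is a multiparty form of a standard packing argument (Dudley, 1978; Kremer et al., 1999).

**Lemma 11.** *Let $Y_1,\dots,Y_r$ be independent random variables on finite sets, let $F$ be a function of them, and let $t=\lceil2C/\eta\rceil$. Suppose that for each $j$ and any $t$ assignments to the other variables, the $t$-tuple of values of $F$ takes at most $2^C$ values as $Y_j$ varies. Then there are $C$-bit messages $\mu_j(Y_j)$ from which $F$ can be predicted with error probability at most $2r\eta$.*

*Proof.* Define the distance between two values of $Y_j$ as the probability, over the other variables, that they give different values of $F$. Suppose $2^C+1$ points had pairwise distances greater than $\eta$. Then $t$ random assignments would distinguish every pair with probability at least $1-2^{2C}e^{-\eta t}>0$, contrary to the hypothesis. So a maximal set with pairwise distances greater than $\eta$ has at most $2^C$ points. Let $\mu_j$ name a nearest point of this set. Values with the same message are within distance $2\eta$.

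Independently resample each $Y_j$ conditioned on its message, obtaining $Y_j'$. Replace the variables by their resampled versions one at a time. At each step the other variables have their original joint law and are independent of $(Y_j,Y_j')$. Thus $\Pr[F(Y)\ne F(Y')]\le2r\eta$. The most likely value of $F$ given the messages is at least as good a predictor as $F(Y')$. ∎

*Proof of Theorem 3.* Suppose that $mpH\le cN/k^5$ for a small constant $c$. In particular $N\ge k^5/c$.

Use the layered graphs of Appendix B.2. Now only $u_0$ and the matrices $B_j=A_{(s-1)(j-1)+1}$, for $j\in[D+1]$, are uniform, and all other matrices are the identity. If $s=2$, direct all edges toward vertex $1$. No cell and no row reads two different $B_j$. Write $v_0=B_0=u_0$ and $v_j=B_jv_{j-1}$. The output of $f$ determines $v_{D+1}$.

**A protocol.** Player $j\in[D+1]$ holds $B_j$. In each round $r=0,\dots,D$, the players simultaneously announce at most $C$ bits each, and then $B_r$ is made public. Let $\Pi_r$ be the public information after round $r$, with $\Pi_{-1}$ empty. Each message depends only on the sender's matrix and earlier public information. So the unrevealed matrices remain independent given $\Pi_r$.

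In round $0$, the players announce the pairs of states from the proof of Lemma 10, each for the rows that read their matrix. Then $\Pi_0$ determines $Z^0$.

In round $r\ge1$, let $F$ be the result of applying layer $r$ to the current public estimate of $Z^{r-1}$. Apply Lemma 11 to the unrevealed matrices under their law given $\Pi_{r-1}$, with $\eta=1/(8k^2)$. Its hypothesis follows from Lemma 9 with $h=1$ and $y=B_j$, since $16k^2C\le N^3$. The prediction becomes the public estimate of $Z^r$.

All the predictions are correct with probability at least $1-2k^2\eta=3/4$. By Fano's inequality,
$$\mathbb H(v_{D+1}\mid\Pi_D)\le1+n/4.\tag{2}$$

**The next vector stays unpredictable.** Let $a_r=n-\mathbb H(v_{r+1}\mid\Pi_r)$, so that $a_{-1}=0$. Fix $0\le r\le D$. Put $B=B_{r+1}$, and let $W$ consist of $\Pi_{r-1}$ and the round-$r$ message of player $r+1$. Given $W$, the matrix $B$ is independent of $v_r$ and of the rest of $\Pi_r$. Hence
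$$\mathbb H(v_r\mid W)=n-a_{r-1},\qquad\mathbb H(Bv_r\mid W,v_r)=n-a_r,\qquad\mathbb H(B\mid W)\ge n^2-kC.$$
The last inequality holds because only the messages of player $r+1$ reveal information about $B$.

Let $q=\lfloor n/k\rfloor$. Given $W$, draw copies $w_1,\dots,w_q$ of $v_r$, independent of each other and of $B$. Let $\rho$ be their rank. If $\pi$ is the probability that $w_j$ lies in the span of its predecessors, then
$$n-a_{r-1}=\mathbb H(w_j\mid W,w_1,\dots,w_{j-1})\le1+\pi q+(1-\pi)n.$$
It follows that $\mathbb E\rho\ge q\big(1-\frac{a_{r-1}+1}{n-q}\big)$.

Exactly $2^{n(n-\rho)}$ matrices agree with $B$ on all the $w_j$. By subadditivity and the chain rule,
$$q(n-a_r)\ge\mathbb H(Bw_1,\dots,Bw_q\mid W,w_1,\dots,w_q)\ge n\,\mathbb E\rho-kC.$$
Therefore
$$a_r\le\frac k{k-1}(a_{r-1}+1)+\frac{kC}q.$$
Iterating $D+1\le k-1$ times gives $a_D\le ek(1+kC/q)$. On the other hand, (2) gives $a_D\ge3n/4-1$. So $C=\Omega(n^2/k^3)=\Omega(N^2/k^5)$, which is a contradiction when $c$ is small. ∎

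## C Supplementary results for Section 4

Let $T$ have $k\ge1$ edges, and put $h=s-1$.

### C.1 Proof of the upper bound in Theorem 5

For a non-root vertex $w$ with subtree $T_w$, define $F_w(i)=\sum_jx_{i,j}\mathrm{Hom}_{T_w}(X)_j$. If $w$ is a leaf, this is the degree of $i$, which the input MLP computes.

Take an optimal layout and a page with top vertex $w$. For each vertex $v$ of the page, let $g_v$ be the product of the $F_c$ over the children $c$ of $v$ outside the page. Each such $c$ is a leaf or the top of a lower page. Then $F_w$ is the sum in Lemma 7 for the tree formed by the page and the parent of $w$.

Compute $F_w$ in layer $\ell$, where $\ell$ is the largest number of pages on a path from $w$ to a leaf. Different pages use different heads and coordinates. After $\mathrm{lay}_s(T)$ layers, the last MLP multiplies the $F_c$ over the children $c$ of the root. ∎

### C.2 Proof of the lower bound in Theorem 5

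**Levels.** Assign levels to the non-root vertices from the bottom up. Leaves have level $0$. For an inner vertex $w$, let $d$ be the largest level among its children.

- If $d\ge1$ and $w$ has at most $s-2$ proper descendants of level $d$, then $w$ has level $d$.
- Otherwise $w$ has level $d+1$, and we call it a *starter*.

Levels never decrease toward the root, and the connected components of each positive level have at most $s-1$ vertices. These components form an $s$-layout whose height is at most the largest level. Since $\mathrm{lay}_s(T)>D$, some vertex has level greater than $D$. A lowest such vertex $w^*$ is a starter of level $D+1$.

Each starter of level $d+1\ge2$ has at least $h$ descendants of level $d$, which we call its *group*. The group of a starter of level $1$ is one of its children, chosen arbitrarily. Let $R$ be the smallest set that contains $w^*$ and the group of each of its starters. Then $R$ is connected. Within $R$, the children of a starter are one level below it, and the children of any other inner vertex share its level.

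Color each group of positive level in $R$ with the colors $[h]$, using every color.

**The distribution.** Give each vertex $w$ of $T$ a part of $n=\lfloor N/(k+1)\rfloor$ tokens. Join the part of the parent of $w$ (rows) to the part of $w$ (columns) by a matrix $A_w\in\mathbb F_2^{n\times n}$, as follows.

- For inner $w\in R$, the matrices $A_w$ are independent and uniform.
- For leaves $w\in R$, we set $A_w=\mathrm{diag}(u)$ for a common vector $u$ chosen later.
- For $w\notin R$, we set $A_w=I$.

Let $u_w=\mathbf 1$ for leaves, and otherwise let $u_w=\bigodot_cA_cu_c$ over the children $c$ of $w$. Subtrees disjoint from $R$ contribute the factor $\mathbf 1$, so $u_{\rm root}=A_{w^*}u_{w^*}$. The vector $u_{\rm root}$ counts modulo $2$ the *part-respecting* homomorphisms, which send each vertex into its own part.

We recover these counts by the usual inclusion–exclusion. For a set $E$ of edges of $T$, let $X_E$ keep only the matrices of the edges in $E$. For $i$ in the root part, the sum
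$$\sum_E(-1)^{k-|E|}\,\mathrm{Hom}_T(X_E)_i\tag{3}$$
counts the homomorphisms whose projection to $T$ covers every edge. Such a projection is a root-fixing automorphism of $T$. So (3) is the part-respecting count multiplied by the number of these automorphisms.

Thus $2^k$ copies of $f$, run side by side on the graphs $X_E$, determine $u_{\rm root}$. From now on a *state* means the tuple of states of these copies. Lemmas 9 and 10 apply to it with $2^kC$ in place of $C$.

**Parameters.** Let
$$\sigma=2^kC/n\ge1,\qquad\beta=2^{-k-1},\qquad\tau=\big\lfloor(\beta n/2)^{1/(2s^D)}\big\rfloor,\qquad t_\ell=\tau^{s^{D-\ell}}.$$
Then $t_{\ell-1}=t_\ell^{h+1}$ and
$$t_0(t_1\cdots t_D)^h\le\tau^{2s^D}\le\beta n/2.\tag{4}$$
Since $\sigma=O(mpH)$, it suffices to derive a contradiction from $\sigma\le\beta\tau/32$ when $N$ is large.

**The invariant.** A *run from layer $\ell$* consists of values for the matrices of $R$ of level at most $\ell$, and an arbitrary state after layer $\ell$. Given the remaining matrices, it *succeeds* if the remaining layers, followed by (3), produce $u_{\rm root}$.

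We show that for each $0\le\ell\le D$ there are $M_\ell$ runs from layer $\ell$, with $1\le M_\ell\le t_0(t_1\cdots t_\ell)^h$, such that:

- **(a)** for each starter $w\in R$ of level $\ell+1$, the vectors $u_w$ of these runs are linearly independent;
- **(b)** when the runs share the remaining random matrices, they all succeed with probability at least $2^{-4\sigma M_\ell n/t_\ell}$.

This gives the contradiction. At $\ell=D$ the outputs are fixed, and by (a) the targets $A_{w^*}u_{w^*}$ are independent and uniform. So all the runs succeed with probability at most $2^{-M_Dn}$. This violates (b), because $4\sigma/\tau<1$.

**Base case.** Take $M_0=t_0$ linearly independent values of $u$. Then (a) holds, since $u_w=u$ for each starter $w\in R$ of level $1$. Each row depends on at most one bit of $u$. By Lemma 10, some tuple of initial states occurs with probability at least $2^{-\sigma n}$. Start the runs from these states. Since $f$ is always correct, (b) holds.

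**Inductive step.** Take the $M=M_{\ell-1}$ runs from layer $\ell-1$, and put $t=t_\ell$. For each color, draw $t$ independent assignments to the level-$\ell$ matrices of that color. Each run $b\in[M]$ and each $\iota\in[t]^h$ give an extended run $(b,\iota)$.

Apply Jensen's inequality once per color, as in Appendix B.2. This is the box argument of Erdős (1964). It shows that all $Mt^h$ extended runs succeed with probability at least
$$\big(2^{-4\sigma Mn/t^{h+1}}\big)^{t^h}=2^{-4\sigma Mn/t}\ge2^{-\beta Mn/8}.\tag{5}$$

Let $\mathcal W$ consist of the vertices of $R$ of level $\ell$ and the starters of $R$ of level $\ell+1$. For $w\in\mathcal W$, let $J(w)$ be the set of colors of its proper descendants of level $\ell$. In run $(b,\iota)$, the vector $u_w$ depends on $\iota$ only through the coordinates in $J(w)$. Let $U_w^b$ be the resulting family of $t^{|J(w)|}$ vectors.

Call $b$ *good* if, for every $w\in\mathcal W$, the family $U_w^b$ is linearly independent modulo the span of $U_w^1,\dots,U_w^{b-1}$.

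**Lemma 12.** *For large $n$, at least $M/2$ indices are good, except with probability at most $2^{-\beta Mn/4}$.*

*Proof.* Process $b=1,\dots,M$ in order, and for each $b$ process $\mathcal W$ from the bottom up. At $w$, reveal the products $Av$ for each child $c\in\mathcal W$ of $w$, each sampled copy $A$ of $A_c$, and each $v\in U_c^b$. We bound the conditional probability that $w$ is the first vertex at which $b$ fails to be good.

No failure occurs at a starter of level $\ell$, by (a). Every other $w\in\mathcal W$ has at least one child in $R$, and all such children lie in $\mathcal W$. Suppose that there was no failure at these children. Each copy of $A_c$ has so far been revealed only on the span of $U_c^1,\dots,U_c^{b-1}$. So the newly revealed products are independent uniform vectors.

Each member of $U_w^b$ is a coordinatewise product of these vectors, one for each child. Different members use different selections, because $J(w)$ is the union of the sets $J(c)$ and the colors of the children $c$.

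Consequently, any nonempty sum of members of $U_w^b$ has independent coordinates, each a nonconstant multilinear polynomial of degree at most $k$ in uniform bits. Such a polynomial takes each value with probability at least $2^{-k}$, by the minimum distance of Reed–Muller codes. So the sum equals a prescribed vector with probability at most $(1-2^{-k})^n\le2^{-2\beta n}$.

By (4), there are at most $2^{Mt^h}\le2^{\beta n/2}$ pairs consisting of such a sum and a vector in the earlier span. Summing over $w$, the index $b$ fails with conditional probability at most $k2^{-3\beta n/2}\le2^{-\beta n}$. Hence at least $M/2$ indices fail with probability at most $2^M2^{-\beta Mn/2}\le2^{-\beta Mn/4}$. ∎

By (5) and Lemma 12, with probability at least
$$2^{-\beta Mn/8}-2^{-\beta Mn/4}\ge2^{-Mn},$$
all the extended runs succeed and at least half of the indices are good. Goodness depends only on the sampled level-$\ell$ matrices. We can therefore fix those matrices so that at least half of the indices are good and the conditional success probability is at least $2^{-Mn}$.

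Apply Lemma 9 and Remark 1 to each $b$, with the colors as classes. The tuple of all states after layer $\ell$ takes at most $2^{\sigma Mnt^{h-1}}$ values. So for some value of this tuple, the event that it occurs and all the extended runs succeed has probability at least
$$2^{-Mn-\sigma Mnt^{h-1}}\ge2^{-2\sigma Mnt^{h-1}}.$$

Use these states to define runs from layer $\ell$, and keep the runs $(b,\iota)$ with $b$ good. Their number $M_\ell$ lies between $Mt^h/2$ and $Mt^h$, which gives (b). Every starter $w\in R$ of level $\ell+1$ has $J(w)=[h]$, so goodness gives (a). This completes the induction and the proof of Theorem 5. ∎
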